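# When is there a Regulariser? Interpolation rules in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Representer theorems start from a regulariser and describe its solutions. We study the converse problem. Given a rule which selects an interpolant for each data set, is there a single regulariser, fixed before the data are seen, whose minimisers are the selected functions? We prove that up to an arbitrarily small error there always is. For every Banach space, every distribution of the data and every measurable rule, some Lipschitz regulariser has, with probability $1-\varepsilon$, a unique solution within $\varepsilon$ of the selected one.

The answer changes if we require exact agreement, or approximation by convex regularisers. A continuous scale equivariant rule must then be minimal norm interpolation in a Banach space. In dimension at least four, the posterior mean of a regular prior meets either requirement if and only if the prior is elliptical, in which case the space is a Hilbert space. This is a converse to the correspondence of Kimeldorf and Wahba.

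**Keywords:** regularised interpolation, representer theorem, implicit regularisation, posterior mean, Venetian blind construction

## 1 Introduction

Regularisation estimates a function from finitely many measurements by balancing the fit to the data against a penalty. For a Banach space $\mathcal B$, functionals $L=(L_1,\dots,L_m)$ and labels $y\in\mathbb R^m$, one solves

$$\min\{\mathcal E(Lf,y)+\lambda\Omega(f): f\in\mathcal B\},\tag{1}$$

or its limit for small $\lambda$, the regularised interpolation problem

$$\min\{\Omega(f): f\in\mathcal B,\ Lf=y\}.\tag{2}$$

The regulariser $\Omega$ is meant to express prior knowledge, so it depends on neither $L$ nor $y$.

Argyriou, Micchelli and Pontil [1] and Dinuzzo and Schölkopf [6] determined which regularisers on a Hilbert space admit a representer theorem. Schlegel [17, 18] extended this to Banach spaces. He showed that on a strictly convex reflexive space all such regularisers give the same solution, the interpolant of minimal norm, so that learning is determined by the function space.

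This raises the question of which learning methods can be obtained by choosing the space, or more generally the regulariser. The question is familiar from the study of implicit bias. There, in somewhat different settings, specially constructed problems show that certain gradient methods minimise no useful regulariser (Dauber et al. [4], Vardi and Shamir [19]). Csiszár [2] characterised the rules on $\mathbb R^n$ which minimise a sum of functions of single coordinates, using a locality axiom.

The question also arises in Bayesian inference. Kimeldorf and Wahba [14] identified Gaussian posterior means with splines. Gribonval and Machart [10] showed that, under Gaussian noise, posterior means of other priors also solve penalised problems, but their penalty depends on the measurements.

We prove three results.

1. **Every rule is a regularisation method up to $\varepsilon$** (Theorem 3.3). This holds in every Banach space and for every distribution of the data, with one regulariser for all sample sizes.
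2. **Exactness or convexity forces a Banach space** (Theorem 4.4). Suppose a continuous scale equivariant rule minimises any function at all, or is approximated by convex regularisers. Then it is minimal norm interpolation. The norm and the representer theorem, which are hypotheses in [17], become conclusions.
3. **For posterior means the space must be a Hilbert space** (Theorem 4.5). In dimension at least four, the posterior mean of a regular prior has either of these properties if and only if the prior is elliptical. The classical characterisations of elliptical laws by Hardin [11] and Eaton [7] assume that the posterior mean is linear in the data. We assume nothing about its form.

The first result adapts the Venetian blind construction of geometric measure theory (Davies [5], Falconer [8]; see Csörnyei [3] for general measures in the plane). The second uses a multiplicative form of Rockafellar's construction of a convex potential [16], as in revealed preference theory [20]. The third starts from Dupin's theorem on floating bodies.

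Section 2 fixes the notation and states two lemmas which are proved in the appendix. Section 3 constructs the regularisers. Section 4 proves the two rigidity theorems, and Section 5 gives examples.

## 2 Preliminaries

Throughout, $\mathcal B$ is a real Banach space of dimension at least two. We give $\mathbb R^m$ the maximum norm $|\cdot|$ and Lebesgue measure $\operatorname{vol}$, and write $c\cdot L=\sum_i c_iL_i$. A function is *quasiconvex* if its sublevel sets are convex.

### 2.1 Interpolation rules

A *design* with $m\ge1$ rows is a bounded linear surjection $L:\mathcal B\to\mathbb R^m$. A *data set* is a pair $d=(L,y)$, and its set of interpolants is $S(d)=\{f:Lf=y\}$. Let $\mathcal D_m$ be the space of data sets with $m$ rows, in the norm topology, and let $\mathcal D$ be the disjoint union of the $\mathcal D_m$.

**Definition 2.1** *(Rule).* A *rule* on $D\subset\mathcal D$ is a map $A:D\to\mathcal B$ such that $A(d)\in S(d)$ and $A(d)$ depends only on $S(d)$. A function $\Omega:\mathcal B\to\mathbb R$ *realises $A$ within $\varepsilon$ at $d$* if (2) has exactly one solution $f$, and $\|f-A(d)\|\le\varepsilon$. It *realises $A$ exactly* if this holds with $\varepsilon=0$ at every $d\in D$.

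Dependence on $S(d)$ alone is necessary, since (2) sees nothing else. For point data, when evaluations at distinct points are linearly independent, it only says that the order of the data is irrelevant.

**Definition 2.2.** A rule $A$ on $\mathcal D$ is *convexly approximable* if the following holds for all $d_1,\dots,d_k\in\mathcal D$ and $\varepsilon>0$. There are a quasiconvex $\Omega$ and data sets $d_i'$ within $\varepsilon$ of $d_i$ such that (2) has a unique solution at each $d_i'$, lying within $\varepsilon$ of $A(d_i)$.

This requirement is weak. Let $A$ be continuous and fix one distribution of full support on $\mathcal D$. If for each $\varepsilon$ some quasiconvex regulariser realises $A$ within $\varepsilon$ with probability $1-\varepsilon$, then $A$ is convexly approximable.

### 2.2 Priors and posterior means

A *prior* is a Bochner integrable random element $X$ of $\mathcal B$.

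**Definition 2.3.** The prior is *regular* if

- for every design, $LX$ has a density $\rho(L,\cdot)$, where $\rho$ is positive and continuous on $\mathcal D$;
- there is a continuous rule $A$ on $\mathcal D$, the *posterior mean*, with $A(L,LX)=\mathbb E[X\mid LX]$ almost surely for every $L$.

It is *elliptical* if there are $b\in\mathcal B$ and an inner product $\Gamma$ on $\mathcal B^*$ such that the law of $u(X-b)/\sqrt{\Gamma(u)}$ is the same for all $u\ne0$. Here $\Gamma(u)=\Gamma(u,u)$.

The following form of the Kimeldorf–Wahba correspondence is well known.

**Proposition 2.4.** For a regular elliptical prior, $A(d)$ is the unique minimiser over $S(d)$ of $\|f-b\|_{\mathcal H}$, where $\|f\|_{\mathcal H}=\sup_{w\neq0}w(f)/\sqrt{\Gamma(w)}\in[0,\infty]$.

*Proof.* The characteristic function of $X-b$ at $u$ depends only on $\Gamma(u)$. So if $w$ is $\Gamma$-orthogonal to the rows of $L$, the joint law of $LX$ and $w(X-b)$ is symmetric in the last variable. Hence $w(A(L,y)-b)=0$. As a functional on $(\mathcal B^*,\Gamma)$, the element $A(L,y)-b$ is therefore the unique extension of least norm of its values on the rows. ❑

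The next lemma is the version for measures of Dupin's theorem on floating bodies; see [15], and [9] for the formula for quantiles.

**Lemma 2.5.** Let $Z$ be an integrable random vector in $\mathbb R^k$. Suppose that for $a\ne0$ the variable $a\cdot Z$ has density $\rho(a,t)>0$ and that $\mathbb E[Z\mid a\cdot Z=t]=c(a,t)$, with $\rho$ and $c$ jointly continuous. Then $\Phi(a,t)=\mathbb P(a\cdot Z\le t)$ is $C^1$ for $a\ne0$, with

$$\partial_t\Phi=\rho,\qquad \nabla_a\Phi=-\rho\,c.$$

Consequently the $p$-quantile $h_p(a)$ of $a\cdot Z$ is $C^1$ in $(p,a)$, with $\partial_ph_p>0$ and $\nabla h_p(a)=c(a,h_p(a))$.

For a strictly convex body in $\mathbb R^m$, the *chord reflection* in a given direction exchanges the two ends of each chord in that direction and fixes the points of tangency. It is a homeomorphism of the boundary, jointly continuous in the point and the direction.

**Lemma 2.6.** If the boundary of a strictly convex body in the plane carries a probability measure invariant under all chord reflections, then the body is an ellipse.

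## 3 Existence of Regularisers

An *$m$-cell* is a set $g+R[-s,s]^m$, where $g\in\mathcal B$, $s>0$ and $R:\mathbb R^m\to\mathcal B$ is linear and injective. Our regularisers have the form

$$\Omega(f)=\min_{1\le j\le J}\bigl(j+\kappa\operatorname{dist}(f,Q_j)\bigr)\tag{3}$$

for cells $Q_1,\dots,Q_J$ and some $\kappa\ge J$. They are Lipschitz and coercive.

To make $A(d)$ a solution, we want $\Omega$ to be small on a set near $A(d)$. Many other data sets have interpolants there and must not be attracted. The first lemma builds a set which is met by all data near $d$, but is almost invisible to designs with a different kernel.

We use one standard estimate. For $t\le1$, the $t$-neighbourhood of the boundary of a compact convex subset of $\mathbb R^m$ has volume $O(t)$, uniformly over sets of bounded diameter.

**Lemma 3.1.** Let $L_0$ be a design with $m$ rows, and let $F$ be a compact set of designs with $m$ rows, none with kernel $\ker L_0$. Let $f_0\in\mathcal B$ and $r>0$. Then $(L_0,L_0f_0)$ has an open neighbourhood $U\subset\mathcal D_m$ with the following property. For every $\delta>0$ there is a finite union $C$ of $m$-cells, inside the open ball of radius $r$ about $f_0$, such that

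1. $y\in L(C)$ for all $(L,y)\in U$;
2. $\operatorname{vol}L(C)<\delta$ for all $L\in F$.

It is essential that $U$ does not depend on $\delta$.

*Proof.*

***Part 1:*** *(A path of right inverses)*

Let $\mathcal R$ be the affine space of linear maps $R:\mathbb R^m\to\mathcal B$ with $L_0R=I$. Fix $L\in F$. The kernels of $L$ and $L_0$ both have codimension $m$, so they have a common complement. Hence $\det LR\ne0$ for some $R\in\mathcal R$.

Choose $w\in\ker L_0\setminus\ker L$ and a linear form $\ell$ on $\mathbb R^m$ with $\ell((LR)^{-1}Lw)=-2$. Then $R'=R+\ell(\cdot)w$ lies in $\mathcal R$, and $\det LR'=-\det LR$.

These two determinants have opposite signs for all designs near $L$, so finitely many pairs serve all of $F$. Join them by a polygonal path $R(t)$, $0\le t\le1$, in $\mathcal R$. Then

$$\text{for every }L\in F\text{ there is a }t\text{ with }\det LR(t)=0.\tag{4}$$

Let $M\ge\|L_0\|+1$ bound the norms of the $R(t)$, the Lipschitz constant of the path, and the norms of the designs in $F$. Put $s_0=r/(2M)$ and

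$$U=\{(L,y):\|L-L_0\|<1/(2M),\ |y-Lf_0|<s_0/2\}.$$

For $(L,y)\in U$ we have $\|L\|\le M$ and $\|(LR(t))^{-1}\|\le2$ for all $t$.

***Part 2:*** *(Turning the cells)*

Fix a large integer $N$ and put $R_k=R(k/N)$. Start with $C_0=f_0+R_0[-s_0,s_0]^m$, which has property 1.

Suppose $C_k$ is a finite union of cells formed with $R_k$. Subdivide them into small cells $g+R_k[-s,s]^m$, and replace each of these by

$$g+R_{k+1}[-s',s']^m,\qquad s'=(1+2M^2/N)s.$$

Call the union $C_{k+1}$. For $(L,y)\in U$ we have

$$\|(LR_{k+1})^{-1}LR_k-I\|\le2M^2/N,$$

so the image under $L$ of each new cell contains that of the old one. Property 1 is therefore preserved.

Each step multiplies the sum of $(2s)^m$ over all cells by $(1+2M^2/N)^m$. This sum thus never exceeds $V=(2s_0)^me^{2mM^2}$, whatever $N$ and the subdivisions are. Hence $\operatorname{vol}L(C_k)\le V|\det LR_k|$.

We now specify the subdivisions. Let $O_{-1}$ be the open ball of radius $r$ about $f_0$. Given $C_k\subset O_{k-1}$, choose an open set $O_k$ with $C_k\subset O_k\subset O_{k-1}$, so close to $C_k$ that

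$$\operatorname{vol}L(O_k)\le V|\det LR_k|+\delta/2\qquad\text{for all }L\in F.$$

Then subdivide so finely that $C_{k+1}\subset O_k$. The final set $C=C_N$ lies in every $O_k$.

By (4), each $L\in F$ has an index $k$ with $|\det LR_k|\le c/N$, where $c$ depends only on $m$ and $M$. Taking $N>2cV/\delta$ gives property 2. ❑

We next place such sets along the range of the rule. We allow a small translation, which will later remove any need for the labels to have a density.

**Lemma 3.2.** Let $A$ be a continuous rule on a compact set $D$, and let $\varepsilon>0$. There is $\eta>0$ such that for every $\delta>0$ one can find $\Omega$ of the form (3) and a compact set $Z\subset\mathcal D$ with the following properties.

1. For every design $L$, the set $\{y:(L,y)\in Z\}$ has volume less than $\delta$.
2. If $\|g\|\le\eta$, $(L,y)\in D$ and $(L,y-Lg)\notin Z$, then $\Omega(\cdot-g)$ realises $A$ within $\varepsilon$ at $(L,y)$.

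*Proof.*

***Part 1:*** *(Covering the data)*

Fix $d_0=(L_0,y_0)\in D\cap\mathcal D_m$ and put $f_0=A(d_0)$. For $r>0$ let $F(r)$ be the compact set of designs occurring in

$$\{(L,y)\in D\cap\mathcal D_m:\ \|A(L,y)-f_0\|\ge\varepsilon/2,\ \ |y-Lf_0|\le r\|L\|\}.\tag{5}$$

For small $r$, no design in $F(r)$ has kernel $\ker L_0$. Otherwise compactness gives $(L,y)\in D\cap\mathcal D_m$ with $\ker L\supset\ker L_0$, $y=Lf_0$ and $A(L,y)\neq f_0$. The two kernels have the same codimension, so $S(L,y)=S(d_0)$. This contradicts the definition of a rule.

Fix such an $r\le\varepsilon/2$ and apply Lemma 3.1 to $F(r)$ with radius $r/2$. Finitely many of the resulting neighbourhoods $U_1,\dots,U_n$ cover $D$. Denote the associated points, radii and sets of designs by $f_i$, $r_i$ and $F_i$. Choose $0<\eta\le\min_i r_i/2$ so small that $(L,y-Lg)\in\bigcup_iU_i$ whenever $(L,y)\in D$ and $\|g\|\le\eta$.

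Given $\delta$, let $C_i$ be the set supplied by Lemma 3.1 with $\delta/(2n)$ in place of $\delta$.

***Part 2:*** *(The regulariser)*

List the cells of all the $C_i$ as $Q_1,\dots,Q_J$, in order of nondecreasing dimension, and define $\Omega$ by (3). Let $Z$ consist of the pairs $(L,z)$ such that $L$ occurs in $D$ and at least one of the following holds:

- $L\in F_i$ and $z\in L(C_i)$ for some $i$;
- $\operatorname{dist}(z,\partial L(Q_j))\le\|L\|J/\kappa$ for some $Q_j$ whose dimension is at most the number of rows of $L$.

For each $L$, the first condition excludes volume less than $\delta/2$. The same is true of the second once $\kappa$ is large. This proves property 1.

Let $(L,y)\in\mathcal D_m$ and $g$ be as in property 2, and put $z=y-Lg$. For a cell $Q_j$ of dimension at most $m$ there are two possibilities.

- The point $z$ is interior to $L(Q_j)$. Then $Q_j$ is an $m$-cell which meets $S(L,z)$ in exactly one point.
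- The point $z$ is at distance more than $\|L\|J/\kappa$ from $L(Q_j)$. Then the $j$th term of (3) exceeds $J$ throughout $S(L,z)$.

The first possibility occurs for some cell, because $(L,z)$ lies in some $U_i$. Let $j$ be the least such index. Cells of dimension greater than $m$ have larger indices. The minimum of $\Omega$ on $S(L,z)$ is therefore $j$, attained only at the point $f$ of $Q_j\cap S(L,z)$. Thus $f+g$ is the unique minimiser of $\Omega(\cdot-g)$ on $S(L,y)$.

Let $Q_j$ be a cell of $C_i$. Then $\|f+g-f_i\|\le r_i\le\varepsilon/2$, and so $|y-Lf_i|\le r_i\|L\|$. Since $z\in L(C_i)$ and $(L,z)\notin Z$, we have $L\notin F_i$. By (5) this forces $\|A(L,y)-f_i\|<\varepsilon/2$, which proves property 2. ❑

**Theorem 3.3.** Let $\varepsilon>0$.

(a) Let $\mu$ be a Radon probability measure on $\mathcal D$. Let $A$ be a Borel measurable rule with separable range, defined on a Borel set of full measure. Then some regulariser of the form (3) realises $A$ within $\varepsilon$ on a set of $\mu$-measure at least $1-\varepsilon$.

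(b) Let $A$ be a continuous rule on a compact set $D$. Then there is a regulariser of the form (3) which, for every design $L$, realises $A$ within $\varepsilon$ at all $(L,y)\in D$ with $y$ outside a set of volume less than $\varepsilon$.

*Proof.* Part (b) is Lemma 3.2 with $g=0$.

For (a), Lusin's theorem gives a compact set $D$ with $\mu(D)\ge1-\varepsilon/2$ on which $A$ is continuous. Let $\eta$ be given by Lemma 3.2.

Every design has a right inverse. By compactness there are finitely many linear maps $T_k:\mathbb R^{m_k}\to\mathcal B$ such that each design $L$ occurring in $D$ has $m_k$ rows and $|\det LT_k|>1/2$ for some $k$. Put $g=\tau\sum_kT_k\xi_k$, where the $\xi_k$ are independent and uniform on $[0,1]^{m_k}$, and $\tau>0$ is so small that $\|g\|\le\eta$. For all these designs, $Lg$ has a density bounded by a common constant $\beta$.

Apply Lemma 3.2 with $\delta=\varepsilon/(2\beta)$. For each fixed $(L,y)\in D$, the probability that $(L,y-Lg)\in Z$ is at most $\varepsilon/2$. By Fubini's theorem there is a value of $g$ for which this happens only on a subset of $D$ of measure at most $\varepsilon/2$. The function $\Omega(\cdot-g)$ again has the form (3). ❑

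The theorem also holds for problem (1) with $\mathcal E=|Lf-y|$. Indeed, on the compact set $D$ we have $\operatorname{dist}(f,S(L,y))\le c|Lf-y|$ for a constant $c$. So (1) and (2) have the same solutions when $\lambda\kappa c<1$.

**Corollary 3.4.** Let $\mathcal B$ be reflexive, and let $X$ be a regular prior with $\mathbb E\|X\|^2<\infty$ and posterior mean $A$. Let $L$ be an independent random design with Radon law. For every $\varepsilon>0$ there is a regulariser of the form (3) for which (2) always has a solution, and every measurable choice $\hat f$ of solution at $(L,LX)$ satisfies

$$\mathbb E\|\hat f-A(L,LX)\|^2<\varepsilon.$$

*Proof.* Solutions exist because each term of (3) is convex, continuous and coercive. Since $A(L,LX)$ is square integrable, for large $n$ there is a compact set of data of probability $1-o(n^{-2})$ on which $\|A\|\le n$. Run the preceding proof on this set with accuracy $1/n$ and total failure probability $o(n^{-2})$.

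All cells lie in the ball of radius $n+1$ about the origin. So $\Omega(\hat f)\le\Omega(X)$ gives $\|\hat f\|\le\|X\|+2n+3$ for all data. The contribution of the failure event therefore tends to zero. ❑

These are existence results. We do not claim that the regularisers are efficient to construct or to minimise.

## 4 Rigidity and Optimality

We now show that Theorem 3.3 fails if the error is removed, or if the regulariser has to be convex. Throughout this section $A$ is a continuous rule on all of $\mathcal D$.

### 4.1 Exactness forces convexity

**Proposition 4.1.** If some function $\Omega$ realises $A$ exactly, then so does a quasiconvex one. In particular $A$ is convexly approximable.

*Proof.*

***Part 1:*** *(A representer theorem)*

We claim that for every data set there is $c\ne0$ with

$$A(L,y)=A(c\cdot L,c\cdot y).\tag{6}$$

This is trivial for $m=1$. For $m\ge2$, the map $W(c)=LA(c\cdot L,c\cdot y)-y$ is a continuous tangent field on the Euclidean sphere, and $W(-c)=W(c)$. If it had no zero, its normalisation would be homotopic to the identity. But an even map of a sphere to itself has even degree.

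So $W(c)=0$ for some $c$. The minimiser of $\Omega$ on the corresponding hyperplane then lies in its subset $S(L,y)$, which gives (6).

***Part 2:*** *(The quasiconvex regulariser)*

For $u\in\mathcal B^*\setminus\{0\}$ put $\omega(u,t)=\Omega(A(u,t))$. Let $t_1<t<t_2$ and $f_i=A(u,t_i)$. The set $\{A(w,w(f_i)):w\ne0\}$ is connected and contains $f_i$, and $\Omega\le\Omega(f_i)$ on it.

The two sets intersect, since $w(f_1)=w(f_2)$ for some $w\ne0$. Their union therefore meets $\{u=t\}$, and $\omega(u,t)\le\max_i\omega(u,t_i)$. It follows that

$$\widetilde\Omega(f)=\sup_{u\ne0}\omega(u,u(f))\le\Omega(f)$$

is quasiconvex. By (6), $\widetilde\Omega\ge\Omega(A(d))$ on $S(d)$, with equality at $A(d)$.

Finally let $f\in S(d)$ with $f\ne A(d)$. Add a measurement which distinguishes these two points, with its label taken from $f$. The enlarged data set $d'$ satisfies $\widetilde\Omega(f)\ge\Omega(A(d'))>\Omega(A(d))$. ❑

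Convex approximability enters only through the following obstruction.

**Lemma 4.2.** Let $A$ be convexly approximable. Let $H_j=\{u_j=t_j\}$, $1\le j\le k$, be hyperplanes whose solutions $f_j=A(u_j,t_j)$ are not all collinear. Let $f_0$ be either $f_1$, or $A(L,y)$ for a data set with $y$ in the interior of $\operatorname{conv}\{Lf_1,\dots,Lf_k\}$. Then some $H_j$ does not strictly separate any two of $f_0,\dots,f_k$.

*Proof.* Suppose each $H_j$ strictly separates two of the points. This condition, non-collinearity and the condition on $y$ all survive small perturbations of the data and the points. We may therefore assume that the $f_j$ are the unique solutions for a quasiconvex $\Omega$.

Choose $j\ge1$ with $\Omega(f_j)$ maximal. The convex set $K=\{\Omega\le\Omega(f_j)\}$ contains $f_1,\dots,f_k$. If $f_0$ is the solution at $(L,y)$, then $K$ meets $S(L,y)$ and so contains $f_0$ too.

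Thus $K$ has points $g^+$ and $g^-$ strictly on opposite sides of $H_j$, while $K\cap H_j=\{f_j\}$. Every segment in $K$ which crosses $H_j$ passes through $f_j$. Hence $K$ lies on the line through $g^+$ and $g^-$, a contradiction. ❑

Let $I$ be an open interval. A *potential* for $A$ is a family $(h_p)_{p\in I}$ of positively homogeneous functions on $\mathcal B^*\setminus\{0\}$ such that

- $(p,u)\mapsto h_p(u)$ is $C^1$ when $u$ is restricted to a finite dimensional subspace;
- $\partial_ph_p(u)>0$, and $h_p(u)+h_q(-u)>0$ for all $p,q\in I$;
- the derivative of $h_p$ at $u$ in direction $w$ is $w(A(u,h_p(u)))$.

The next lemma walks along tangents in the manner of [17], with a strict inequality at each step.

**Lemma 4.3.** Let $A$ be convexly approximable with potential $(h_p)$, and put

$$K_p=\{f\in\mathcal B: v(f)\le h_p(v)\text{ for all }v\neq0\}.$$

If $c\cdot y\le h_p(c\cdot L)$ for all $c\neq0$, then $A(L,y)\in K_p$.

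*Proof.* Put $f_0=A(L,y)$ and suppose $f_0\notin K_p$. Then $v(f_0)>h_q(v)$ for some $v\neq0$ and $q>p$. Let $E\subset\mathcal B^*$ be a finite dimensional subspace, of dimension at least two, containing $v$ and the rows of $L$. Give $E$ a Euclidean norm in which $v$ is a unit vector.

For a unit vector $w\in E$ let $\theta(w)$ be its angle to $v$, and put

$$r(w)=q-\frac{q-p}{2\pi}\,\theta(w),\qquad t(w)=h_{r(w)}(w),\qquad g(w)=A(w,t(w)).$$

Fix a small $\tau>0$. For $w\neq v$, let $w'$ be obtained by moving from $w$ towards $v$, along a shortest arc, through the angle $\tau'=\min(\tau,\theta(w))$. Since $g(w')$ is the derivative of $h_{r(w')}$ at $w'$, we have uniformly in $w$

$$w(g(w'))=t(w')+(w-w')(g(w'))=h_{r(w')}(w)+o(\tau')\ge t(w)+c_0\tau'+o(\tau'),$$

where $c_0>0$. Thus $w(g(w'))>t(w)$ if $\tau$ is small. For $w=v$ we have $v(f_0)>t(v)$.

Choose a finite $\tau$-dense subset $\mathcal N$ of the sphere which is closed under $w\mapsto w'$. This is possible because every orbit reaches $v$. For all unit vectors $w$ we have

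$$w(g(-w))<t(w)=w(g(w)),\qquad\text{and}\qquad w(g(w))>c\cdot y\ \text{ if }w=c\cdot L.$$

By compactness, for small $\tau$ these strict inequalities persist when the argument of $g$ is replaced by a nearest point of $\mathcal N$. This has three consequences.

- Each hyperplane $\{w=t(w)\}$ with $w\in\mathcal N$ strictly separates two points of $g(\mathcal N)\cup\{f_0\}$.
- No nonzero $w\in E$ is constant on $g(\mathcal N)$, so this set is not collinear.
- The point $y$ is interior to $\operatorname{conv}Lg(\mathcal N)$.

Together they contradict Lemma 4.2. ❑

### 4.2 Scale equivariant rules come from Banach spaces

**Theorem 4.4.** Suppose $A(L,ty)=tA(L,y)$ for all data and all $t\in\mathbb R$. The following are equivalent.

1. Some function $\Omega$ realises $A$ exactly.
2. $A$ is convexly approximable.
3. There is a Banach space $\mathcal B_0$, continuously and densely embedded in $\mathcal B$ and with unit ball weakly compact in $\mathcal B$, such that $A(d)$ is always the unique interpolant of minimal norm in $\mathcal B_0$.

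If these hold and $\|A(u,1)\|\le C/\|u\|$ for a constant $C$ and all $u\ne0$, then $\mathcal B_0$ is $\mathcal B$ with an equivalent norm, and $\mathcal B$ is reflexive.

*Proof.* Proposition 4.1 gives $1\Rightarrow2$. For $3\Rightarrow1$ take $\Omega=\arctan\|\cdot\|_{\mathcal B_0}$, with value $\pi/2$ off $\mathcal B_0$. Now assume 2.

***Part 1:*** *(Closed chains do not expand)*

Put $G(u)=A(u,1)$, and for a chain of nonzero functionals define

$$\Pi(u_0,\dots,u_k)=\prod_{j=1}^k u_j(G(u_{j-1})).$$

We claim that $|\Pi|\le1$ when $u_k=u_0$. Suppose not, and let $\theta=|\Pi|^{-1/k}<1$. Define $f_0=G(u_0)$, $t_j=\theta u_j(f_{j-1})$ and $f_j=t_jG(u_j)$. Then $f_k=\pm f_0$.

The hyperplanes $\{u_j=\pm t_j\}$ have solutions $\pm f_j$, and each strictly separates $f_{j-1}$ from $-f_{j-1}$. By Lemma 4.2 all the $f_j$ are multiples of one vector $e$. But then $G(u_j)=e/u_j(e)$ and $\Pi=1$, a contradiction.

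***Part 2:*** *(The norm)*

Fix $u_0$ and let $\nu(u)$ be the supremum of $|\Pi|$ over chains from $u_0$ to $u$, with $\nu(0)=0$. Any two nonzero functionals are joined by a chain with $\Pi\ne0$: subdivide a path between them, using $u(G(u))=1$ and continuity. Together with Part 1, this gives $0<\nu(u)<\infty$ for $u\ne0$.

As a function of its last entry, $\Pi$ is evaluation at a vector of $\mathcal B$. Hence $\nu$ is the support function of a closed absolutely convex set $K\subset\mathcal B$. This set is bounded by the uniform boundedness principle, and has dense span because $\nu>0$ off the origin. Let $\mathcal B_0$ be the Banach space with unit ball $K$.

Extending a chain by one step gives $\nu(v)\ge\nu(u)|v(G(u))|$. So $\nu(u)G(u)$ lies in $K$, and $u$ attains its supremum over $K$ there. By James's theorem [12], a closed bounded convex set on which every functional attains its supremum is weakly compact. Thus $K$ is weakly compact.

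Moreover $\nu G$ is a continuous selection of subgradients of $\nu$. So $\nu$ is $C^1$ off the origin with derivative $\nu G$, and $h_p=p\nu$, $p>0$, is a potential.

By density, $S(d)$ meets $\mathcal B_0$. If it meets $pK$, then $A(d)\in pK$ by Lemma 4.3, so $A(d)$ has minimal norm. If the minimal norm is $p>0$, then $y\in\partial(pLK)$, so $c\cdot y=p\nu(c\cdot L)$ for some $c\neq0$. Every minimiser is then a subgradient of $p\nu$ at $c\cdot L$, so there is only one. This proves 3.

Finally, the derivative of $\log\nu$ is $G$. Any two unit vectors of $\mathcal B^*$ are joined by a path of length at most $4$ in the unit sphere. Under the last hypothesis $\nu$ therefore varies by a factor of at most $e^{4C}$ on the sphere. So $\nu$ is equivalent to the dual norm, and the weakly compact set $K$ contains a ball. ❑

### 4.3 Posterior means come only from Hilbert spaces

**Theorem 4.5.** Let $\dim\mathcal B\ge4$, possibly infinite, and let $A$ be the posterior mean of a regular prior $X$. The following are equivalent.

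1. Some function $\Omega$ realises $A$ exactly.
2. $A$ is convexly approximable.
3. $X$ is elliptical.

In that case $A$ is minimal norm interpolation in a Hilbert space, centred at $\mathbb EX$.

*Proof.* By Propositions 2.4 and 4.1, only $2\Rightarrow3$ remains.

***Part 1:*** *(The level sets)*

For $1/2<p<1$ let $h_p(u)$ be the $p$-quantile of $u(X)$. By Lemma 2.5 this is a potential. Lemma 4.3 gives $A(u,h_p(u))\in K_p$, so $h_p$ is the support function of $K_p$. It also gives

$$LK_p=\{y:c\cdot y\le h_p(c\cdot L)\text{ for all }c\ne0\},\qquad A(L,y)\in K_p\ \text{ for }y\in LK_p.\tag{7}$$

Each $LK_p$ has positive widths and a differentiable support function, so it is a strictly convex body. These bodies grow strictly and continuously with $p$. They shrink to a point as $p\downarrow1/2$ and exhaust $\mathbb R^m$ as $p\uparrow1$. Their boundaries thus partition $\mathbb R^m$ minus a point.

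Disintegrate the law of $LX$ as $\int\sigma_p\,d\gamma(p)$, where $\sigma_p$ is a probability measure on $\partial LK_p$. Since $LX$ has a positive density, $\gamma$ has full support in $(1/2,1)$ and no atoms.

***Part 2:*** *(Invariance under chord reflections)*

Let $L=(L',u)$ have $m\in\{2,3\}$ rows. Choose a functional $w$ independent of these rows and put $M=(u,w)$.

For almost every $s$, Lemma 2.5 applies to the conditional law of $MX$ given $L'X=s$. With $d(a,t)=((L',a\cdot M),(s,t))$, the density and conditional mean it requires are

$$\rho(d(a,t))/\rho(L',s)\qquad\text{and}\qquad MA(d(a,t)).$$

Indeed, for almost every $s$ these formulae hold on a countable dense set of $a\in\mathbb R^2$. After integration against a continuous compactly supported function of $t$, they extend to all $a\ne0$ by continuity. Let $\Phi$ be the corresponding distribution function.

Suppose $s$ is interior to $L'K_p$. The slice $P=\{z:(s,z)\in(L',M)K_p\}$ is a strictly convex planar body. Its support function $k$ is $C^1$, and $\nabla k(a)$ is the only point of $P$ on the line $a\cdot z=k(a)$. By (7), the conditional mean on that line lies in $P$, so it equals $\nabla k(a)$. Lemma 2.5 now gives

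$$\nabla_a\bigl[\Phi(a,k(a))\bigr]=0.$$

So $\Phi(a,k(a))$ takes the same value at $a=(1,0)$ and $a=(-1,0)$. In other words, given $L'X=s$, the variable $u(X)$ is equally likely to lie beyond either end of the chord $\{t:(s,t)\in LK_p\}$.

As $p$ increases, these ends move continuously and strictly monotonically from a common point to $\pm\infty$. The map exchanging them therefore preserves the conditional law. Hence the law of $LX$ is preserved by the map which applies the chord reflection in the last coordinate direction on every $\partial LK_p$. Changing the basis of the rows gives the same for any direction.

Apply uniqueness of disintegration to countably many dense directions, and then use continuity. For $\gamma$-almost every $p$, the measure $\sigma_p$ is invariant under all chord reflections of $LK_p$.

***Part 3:*** *(The level sets are ellipsoids)*

Take $m=2$. By Lemma 2.6, $LK_p$ is an ellipse for a dense set of $p$, and so for every $p$. On each plane in $\mathcal B^*$, the odd part of $h_p$ is therefore linear and the even part is a Euclidean norm. Linearity and the parallelogram law involve only two vectors at a time, so

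$$h_p(u)=b_p(u)+\sqrt{\Gamma_p(u)}\tag{8}$$

for a linear form $b_p$ and an inner product $\Gamma_p$ on $\mathcal B^*$.

Now take $m=3$. By (8), $LK_p$ is an ellipsoid. The chord reflections of a ball generate the orthogonal group. So for almost every $p$, the measure $\sigma_p$ is the affine image of the uniform measure on the two dimensional sphere.

***Part 4:*** *(The ellipsoids are concentric and homothetic)*

Fix independent $u,v\in\mathcal B^*$ and complete them to a design with three rows. By Archimedes' theorem, under $\sigma_r$ the $v$-coordinate is uniform on the interval $J_r=v(K_r)$. Given that it equals $s$, the $u$-coordinate has mean

$$\ell_r(s)=b_r(u)+\frac{\Gamma_r(u,v)}{\Gamma_r(v)}\bigl(s-b_r(v)\bigr).$$

Define a positive number $W_p$ and an affine function $N_p$ by

$$W_p=\int_p^1\frac{d\gamma(r)}{\operatorname{vol}J_r},\qquad N_p=\int_p^1\ell_r\,\frac{d\gamma(r)}{\operatorname{vol}J_r}.$$

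The second integral converges. For $r\ge p$, the function $|\ell_r|$ is bounded on $J_p$ by $\max_{K_r}|u|$. This is $\gamma$-integrable, because the $u$-coordinate is uniform on $u(K_r)$ and $\mathbb E|u(X)|<\infty$. Both $W_p$ and $N_p$ are continuous in $p$.

Let $s$ be an endpoint of $J_p$. Then $s\in J_r$ exactly when $r\ge p$, so the disintegration gives

$$u(A(v,s))=N_p(s)/W_p.$$

This holds first for almost every $s$, and then for all endpoints by continuity.

On the other hand, $A(v,s)$ is the derivative of $h_p$ at $v$ or at $-v$. Differentiating (8) gives $u(A(v,s))=\ell_p(s)$. Two affine functions which agree at both ends of $J_p$ are equal, so $N_p=W_p\ell_p$.

By definition we also have $dN_p=\ell_p\,dW_p$ as measures in $p$. The quotient rule for continuous functions of locally bounded variation gives $d(N_p/W_p)=0$. Thus $\ell_p$ does not depend on $p$.

Constancy of the slopes $\Gamma_p(u,v)/\Gamma_p(v)$, for all $u$ and $v$, shows that $\Gamma_p=\alpha_p^2\Gamma$ for one inner product $\Gamma$ and numbers $\alpha_p>0$. Taking $v$ orthogonal to $u$ then shows that $b_p(u)=b(u)$ does not depend on $p$.

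By (8), the quantiles of $u(X)$ at $p$ and $1-p$ are $b(u)\pm\alpha_p\sqrt{\Gamma(u)}$. Hence $b(u)=u(\mathbb EX)$, and $X$ is elliptical. ❑

## 5 Examples

Each of the first three rules below is realised up to $\varepsilon$ by Theorem 3.3. None is realised exactly by any function, and none is convexly approximable.

**Nonsymmetric kernels.** The kernel of a reproducing kernel Banach space need not be symmetric [21]. On $\mathbb R^n$ let $T=I+T_0$, with $T_0\neq0$ skew symmetric. Interpolation from the span of the kernel sections is the rule

$$A(L,y)=TL^\top(LTL^\top)^{-1}y.$$

Here $G(u)=Tu/(u\cdot u)$. Its integral around the unit circle spanned by orthonormal vectors $e,e'$ is $2\pi\,T_0e\cdot e'$, which is nonzero for a suitable pair. So $G$ is not the derivative of any $\log\nu$, and the conditions of Theorem 4.4 fail.

**Bayesian averaging over kernels.** Let $\mathcal B$ be separable of dimension at least four. Let $X$ be an equal mixture of two nondegenerate centred Gaussian priors whose covariances are not proportional. The explicit Gaussian formulae show that $X$ is regular. It is not elliptical, because the kurtosis of $u(X)$ depends on $u$.

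**$\ell^p$ priors.** On $\mathbb R^n$ with $n\geq 4$, take the density proportional to $\exp(-\|f\|_p^p)$, where $1\le p<\infty$ and $p\ne2$. This prior is regular by dominated convergence, and it is not elliptical. Its posterior modes are the interpolants of minimal $\ell^p$ norm. By Theorem 4.5, no change of the norm or of the regulariser yields its posterior mean exactly.

**Low dimensions.** Theorem 4.5 fails in the plane. Let $X$ have two independent, identically distributed symmetric $\alpha$-stable coordinates, with $1<\alpha<2$. Regression on one measurement is linear [13], and $h_p(u)$ is a multiple of $\|u\|_\alpha$. The posterior mean is therefore minimal norm interpolation in $\ell^{\alpha/(\alpha-1)}$.

In dimension three, Parts 1 to 3 of the proof with $m=2$ still show that every $K_p$ is an ellipsoid. We do not know whether these ellipsoids must be concentric and homothetic.

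## A Appendix

### A.1 Quantiles

*Proof (of Lemma 2.5).* Let $a_\theta=(1-\theta)a_0+\theta a_1$ be a segment avoiding the origin. For smooth $\varphi$ with compactly supported derivative,

$$\mathbb E\varphi(a_1\cdot Z)-\mathbb E\varphi(a_0\cdot Z)=\int_0^1\!\!\int\varphi'(\tau)\,(a_1-a_0)\cdot c(a_\theta,\tau)\,\rho(a_\theta,\tau)\,d\tau\,d\theta.$$

Let $\varphi$ run through nonincreasing functions equal to $1$ on $(-\infty,t]$ and to $0$ on $[t+1/n,\infty)$. By joint continuity, the limit is

$$\Phi(a_1,t)-\Phi(a_0,t)=-\int_0^1(a_1-a_0)\cdot c(a_\theta,t)\,\rho(a_\theta,t)\,d\theta.$$

So $\nabla_a\Phi=-\rho c$, and clearly $\partial_t\Phi=\rho$. Both are continuous. The statements about $h_p$ follow from the implicit function theorem applied to $\Phi(a,h_p(a))=p$. ❑

### A.2 Chord reflections

*Proof (of Lemma 2.6).* Any two boundary points are exchanged by some chord reflection, so the measure has full support and no atoms. Use it to parametrise the boundary by a homeomorphism $x$ from $\mathbb R/\mathbb Z$.

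In this parameter, a chord reflection is a homeomorphism which preserves length, has a fixed point and is not the identity. It is therefore of the form $t\mapsto c-t$. Consequently two chords are parallel whenever the parameters of their endpoints have the same sum.

Fix $N=2^k\ge8$, and put $P_j=x(j/N)$ and $e_j=P_{j+1}-P_j$. Since $P_{j-1}P_{j+2}$ is parallel to $P_jP_{j+1}$, there are numbers $\lambda_j$ with

$$e_{j-1}+e_{j+1}=\lambda_je_j.$$

Then $P_{j+2}-P_{j-2}=\lambda_{j-1}e_{j-1}+\lambda_je_j$, and this is parallel to $P_{j+1}-P_{j-1}=e_{j-1}+e_j$. Consecutive edges are independent by strict convexity, so all the $\lambda_j$ are equal.

The linear map sending $(e_0,e_1)$ to $(e_1,e_2)$ thus sends every $e_j$ to $e_{j+1}$. Hence an affine map permutes the $P_j$ cyclically. It has finite order, so it fixes their centroid and preserves a Euclidean metric. The $P_j$ therefore lie on an ellipse.

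The ellipses obtained for different $k$ share eight points and so coincide. The points $x(j/2^k)$ are dense in the boundary, so the boundary is this ellipse. ❑
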